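\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\id}{id}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}

\title{Tight Bounds for de Finetti Theorems under Local Measurements\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brand\~ao and Harrow proved de Finetti theorems under local measurements with error $O(l\sqrt{\ln d/k})$, where $l$ out of $k$ systems of dimension $d$ are kept. We study how far these bounds can be improved when $d$ is large. The answer depends on the setting.
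\begin{itemize}
\item For $k$-extendible states in the one-way LOCC norm, the error $\sqrt{\ln d/k}$ is optimal up to a factor $O(C)$ when $\ln d\le k\le(\ln d)^C$ and $d$ is large in terms of $C$. The examples are built from Majorana operators. They also show that the quadratic faithfulness bound for squashed entanglement is optimal up to a constant.
\item For permutation-invariant states and a fixed product measurement, the worst-case distance to the fully separable states is
\[\Theta\Bigl(l\sqrt{\tfrac{\ln d}{k\,\ln(k/\ln d)}}\Bigr)\qquad\text{when } l^3\ln d\le k\le\sqrt d .\]
The lower bound comes from a superposition of graphs. The upper bound is a new de Finetti theorem, in which the separable state may depend on the measurement. It rests on a logarithmic strengthening of Pinsker's inequality for the distance to separability.
\item For non-signaling distributions no logarithm can be gained. The permutation-invariant bound is optimal up to a constant, and in the bipartite bound even the constant is asymptotically optimal.
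\end{itemize}
\end{abstract}

\section{Background}

A de Finetti theorem says that a few systems taken from a large symmetric collection are nearly independent, given a hidden classical variable. For $l$ out of $k$ classical systems the error is $O(l^2/k)$ for every alphabet \cite{DF}. For quantum systems of dimension $d$ the trace-norm error is $O(dl/k)$, and polynomial growth in $d$ cannot be avoided \cite{CKMR,JWXa}.

Restricting the measurements changes this picture. Brand\~ao, Christandl and Yard \cite{BCY} showed that a $k$-extendible state $\rho^{AB}$ is nearly separable under one-way LOCC measurements once $k\gg\ln|A|$. Brand\~ao and Harrow \cite[Theorem 1]{BH} obtained the form
\begin{equation}\label{eq:BH1}
\min_{\sigma\in\Sep}\max_{\Lambda}\|(\id\ot\Lambda)(\rho^{AB}-\sigma)\|_1\le\sqrt{\frac{2\ln|A|}{k}},
\end{equation}
where $\Lambda$ ranges over measurements of $B$. They also proved \cite[Theorem 2]{BH} that for a permutation-invariant state on $k$ systems there is a measure $\nu$ with
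\begin{equation}\label{eq:BH2}
\max_{\Lambda_2,\dots,\Lambda_l}\Bigl\|(\id\ot\Lambda_2\ot\cdots\ot\Lambda_l)\Bigl(\rho^{A_1\dots A_l}-\int\nu(d\sigma)\,\sigma^{\ot l}\Bigr)\Bigr\|_1\le\sqrt{\frac{2l^2\ln d}{k-l}} .
\end{equation}
Both bounds have versions for non-signaling distributions with independent questions, where the number of answers replaces the dimension. The same rates have since been established for fully one-way LOCC by Li and Smith \cite{LS}, and for general LOCC and PPT measurements by Jeronimo, Wu and Xu \cite{JWXb}. See also Bakshi and Rozos \cite{BR}, who ask for explicit lower-bound examples.

These rates set the running time of algorithms for separability and free games, and the cost of replacing unentangled proofs by a single proof. It is therefore natural to ask whether they are correct. There is reason for doubt. The square root enters through Pinsker's inequality, which bounds the distance to one product state, whereas we care about the distance to the much larger set of separable states. Moreover, at fixed dimension the true rate is $1/k$ \cite{CKMR,ZB}.

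\section{Results}

We give examples for each of the four bounds above, together with one improved de Finetti theorem. The main quantum example for \eqref{eq:BH1} matches it up to a constant when $k$ is polynomial in the number of qubits. The example for \eqref{eq:BH2} falls short by the square root of a logarithm, and we show that under a fixed product measurement this loss is real.

\medskip\noindent\textbf{Notation:} Systems are finite dimensional, measurements have finitely many outcomes, and entropies are in nats. We identify a measurement with its quantum-classical channel. $\Sep$ denotes the fully separable states. A state $\rho^{AB}$ is $k$-extendible if it equals every marginal $AB_j$ of some state on $AB_1\dots B_k$. We write $a\lesssim b$ if $a$ is at most a universal constant times $b$. For a product measurement $\Lambda=\Lambda_1\ot\cdots\ot\Lambda_l$ put
\[\dist_\Lambda(\rho)=\min_{\sigma\in\Sep}\|\Lambda(\rho-\sigma)\|_1 .\]
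Let $\Delta(k,l,d)$ be the supremum of $\dist_\Lambda(\rho^{A_1\dots A_l})$ over product measurements and permutation-invariant states $\rho$ on $(\mathbb C^d)^{\ot k}$. Any valid error bound in \eqref{eq:BH2} is at least $\Delta(k,l,d)$.

\subsection{Extendible States}

\begin{thm}\label{thm:ext}
For every integer $C\ge1$ there is $d_0$ such that the following holds for $d\ge d_0$ and $\ln d\le k\le(\ln d)^C$. There are a $k$-extendible state $\rho^{AB}$, with $|A|\le d$ and $|B|\le(\ln d)^{2C}+1$, and a measurement $\Lambda$ of $B$, such that
\[\min_{\sigma\in\Sep}\|(\id\ot\Lambda)(\rho-\sigma)\|_1\ge\frac1{6C}\sqrt{\frac{\ln d}{k}} .\]
\end{thm}

So if $A$ consists of $n$ qubits and $\eps$ is a small constant or an inverse polynomial in $n$, then $\Theta(n/\eps^2)$ extensions are necessary and sufficient for error $\eps$. By \cite{JWXb}, the same count is correct for general LOCC and for PPT measurements.

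The squashed entanglement of a state at one-way LOCC distance $\eps$ from $\Sep$ is $\Omega(\eps^2)$ \cite{BCY}. Weakly entangled pure states have squashed entanglement of order $\eps^2\ln(1/\eps)$, which leaves room for a stronger inequality. Theorem~\ref{thm:ext} rules this out.

\begin{cor}\label{cor:sq}
For every $0<\eps<1/12$ there is a state at one-way LOCC distance at least $\eps$ from $\Sep$ whose squashed entanglement is at most $145\eps^2$.
\end{cor}

\noindent\textbf{Proof idea:} Each $B_j$ weakly probes a family of observables on $A$. If few pairs of observables anticommute, later probes barely disturb the correlations created by earlier ones. If no state has a large expectation on many of the observables, separable states cannot imitate these correlations. Products of Majorana operators have both properties on the least possible number of qubits, up to a constant.

\subsection{Permutation-Invariant States}

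\begin{thm}\label{thm:low}
Let $2\le l\le k$ and $\ln d\le k\le\sqrt d$, and put $\delta=l^2\ln d/k$. Then
\[\Delta(k,l,d)\gtrsim\min\Bigl\{1,\ \delta+\sqrt{\frac{\delta}{\ln(ek/\ln d)}}\Bigr\}.\]
\end{thm}

The first term shows that, in this range, a small constant error requires $k=\Omega(l^2\ln d)$. The evidence for the factor $l^2$ given in \cite{BH} was based on the exponential time hypothesis. The second term shows that for $l^2\ln d\le k\le\sqrt d$ the bound \eqref{eq:BH2} can be improved by at most a factor $O(\sqrt{\ln(k/\ln d)})$. Some polynomial relation between $k$ and $d$ is needed, because of the trace-norm bound $O(dl/k)$.

The next theorem shows that the logarithm is not a defect of the example.

\begin{thm}\label{thm:up}
Let $2\le l\le k$ and $d\ge2$, and put $\delta=l^2\ln d/k$. Then
\[\Delta(k,l,d)\lesssim\sqrt{\frac{\delta}{\ln(2+1/\delta)}} .\]
\end{thm}

If $k\ge l^3\ln d$ then $1/\delta\ge(k/\ln d)^{1/3}$, and the two theorems meet.

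\begin{cor}
For $l\ge2$ and $l^3\ln d\le k\le\sqrt d$,
\[\Delta(k,l,d)=\Theta\Bigl(l\sqrt{\frac{\ln d}{k\ln(k/\ln d)}}\Bigr).\]
\end{cor}

Theorem~\ref{thm:up} has a smaller error than \eqref{eq:BH2}, but a weaker conclusion. All $l$ systems are measured, and the separable state may depend on the measurement and need not be a mixture of tensor powers. The theorem follows from an inequality that involves no symmetry.

\begin{prop}\label{prop:pinsker}
Let $\rho$ be a state on $A_1\dots A_l$ and $\Lambda$ a product measurement. Let $X_{-j}$ denote the outcomes on all systems other than $A_j$. If $\sum_jI(A_j:X_{-j})\le\delta$ with $\delta>0$, then
\[\dist_\Lambda(\rho)\lesssim\sqrt{\frac{\delta}{\ln(2+1/\delta)}} .\]
\end{prop}

\noindent\textbf{Proof idea:} For Theorem~\ref{thm:low}, every two systems share a state close to $\ket{00}+\sqrt w\ket{11}$. This costs each system entropy about $kw\ln(1/w)$, and the signals from $\binom l2$ pairs add up to about $l\sqrt w$. Proposition~\ref{prop:pinsker} says that a logarithmic overhead of this kind is unavoidable. Suppose we measure a system, prepare it again from the outcome, and measure a second time. Correlations that survive this process can be reproduced by separable states. Correlations that are damped by a factor $\delta^{\Omega(1)}$ cost $\Omega(\ln(1/\delta))$ times more information than Pinsker's inequality charges for them.

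\subsection{Non-Signaling Distributions}

The distance between two conditional distributions means their $\ell_1$ distance, averaged over independent uniform questions. LHV denotes the local hidden variable distributions.

\begin{thm}\label{thm:ns}\mbox{}
\begin{enumerate}
\item There are $k$-extendible non-signaling distributions, with $M$ answers for the non-extended party, at distance $(1-o(1))\sqrt{2\ln M/k}$ from LHV, as $M\to\infty$ and $k/\ln M\to\infty$.
\item For $2\le l\le k$ and $n\ge1$ there is a permutation-invariant non-signaling distribution on $k$ parties, with $2^n$ answers and $O(k)$ questions, whose $l$-party marginal has distance $\gtrsim\min\{1,l\sqrt{n/k}\}$ from every mixture of i.i.d.\ conditional distributions. For $l=2$ the same bound holds for the distance from LHV.
\end{enumerate}
\end{thm}

Part 1 matches \cite[Theorem 1, part 3]{BH} including the constant, and part 2 matches \cite[Theorem 2, part 2]{BH} up to a constant. In particular the logarithm in Theorem~\ref{thm:up} separates quantum states from non-signaling distributions.

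\medskip\noindent\textbf{Relation to previous work:} States that are $\Omega(\ln d)$-extendible and at constant distance from $\Sep$ appear in \cite{BCY}. Diluting them gives error $\Omega(\ln d/k)$, and our example for the term $\delta$ in Theorem~\ref{thm:low} is a symmetric variant of this idea. Harrow, Natarajan and Wu \cite{HNW} proved constant-error lower bounds that also hold under PPT constraints. Jeronimo, Wu and Xu \cite[Theorems B.6 and B.7]{JWXa} proved a lower bound $\Omega(k^{-1/2})$ in Hilbert--Schmidt norm, which transfers to local measurements by \cite{MWW}. What is new in our quantum lower bounds is that the rate $k^{-1/2}$ occurs jointly with the factors depending on $d$ and $l$.

The bound on Majorana expectations in Lemma~\ref{lem:maj} is known in sharper form \cite{ACKK,Linz}, by way of the Lov\'asz theta function \cite{HO}. We include a short proof for the family we use. The proof of Proposition~\ref{prop:pinsker} uses Petz's recovery map, the distributions of Nussbaum and Szko{\l}a \cite{NS}, and a commutator estimate in the spirit of Rochberg and Weiss \cite{RW}. Part 2 of Theorem~\ref{thm:ns} uses random couplings, as did Jain, Koehler and Risteski \cite{JKR} to show that the rate $k^{-1/2}$ of correlation rounding is optimal. Conditional running-time lower bounds for free games are given by Golowich \cite{Gol}.

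\section{Proof of Theorem~\ref{thm:ext} and Corollary~\ref{cor:sq}}

\begin{lem}\label{lem:probe}
Let $P_1,\dots,P_m$ be Hermitian unitaries on $A$, any two of which commute or anticommute. Suppose that each anticommutes with at most $qm$ of them, and that $\frac1m\sum_i(\tr\alpha P_i)^2\le\beta$ for every state $\alpha$. If $qk\ge1/2$, there are a $k$-extendible state $\rho^{AB}$ with $|B|=m+1$ and a measurement $\Lambda$ such that
\[\min_{\sigma\in\Sep}\|(\id\ot\Lambda)(\rho-\sigma)\|_1\ge(8qk)^{-1/2}-\sqrt\beta .\]
\end{lem}

\begin{proof}
Give $B$ the basis $\ket0,\dots,\ket m$. For $i\in[m]$ and $s=\pm1$ let $\ket{\phi_{i,s}}=(m^{-1/2}\ket0+s\ket i)/\sqrt2$. The operators $\ket{\phi_{i,s}}\bra{\phi_{i,s}}$ sum to the identity and define $\Lambda$. Put
\[W=\sum_{i,s}sP_i\ot\ket{\phi_{i,s}}\bra{\phi_{i,s}}=\frac1{\sqrt m}\sum_iP_i\ot(\ket0\bra i+\ket i\bra0).\]
The first expression gives $\tr W(\rho-\sigma)\le\|(\id\ot\Lambda)(\rho-\sigma)\|_1$. For a product state $\alpha\ot\tau$ let $\ket a=\sum_i\tr(\alpha P_i)\ket i$. The second expression gives
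\[\tr W(\alpha\ot\tau)\le m^{-1/2}\bigl\|\ket0\bra a+\ket a\bra0\bigr\|_\infty=m^{-1/2}\|a\|\le\sqrt\beta .\]

Let $\eta=1/(4qk)\le1/2$ and define the isometry $V:A\to AB$ by
\[V=\sqrt{1-\eta}\;I\ot\ket0+\sqrt{\eta/m}\,\sum_iP_i\ot\ket i .\]
Start from any state of $A$ and apply $V$ repeatedly to produce $B_1,\dots,B_k$. Let $\rho$ be the average of the marginals on $AB_j$. Randomly permuting the $B_j$ shows that $\rho$ is $k$-extendible.

If $P_i$ anticommutes with $q_im$ of the operators, then
\[V^\dagger(P_i\ot I)V=(1-2\eta q_i)P_i,\qquad V^\dagger\bigl(P_i\ot(\ket0\bra i+\ket i\bra0)\bigr)V=2\sqrt{\eta(1-\eta)/m}\;I .\]
Hence the expectation of $W$ on $AB_j$ is
\[2\sqrt{\eta(1-\eta)}\cdot\frac1m\sum_i(1-2\eta q_i)^{k-j}\ge\sqrt{2\eta}\,(1-2\eta qk)=(8qk)^{-1/2}.\qedhere\]
\end{proof}

\begin{lem}\label{lem:maj}
For even $r\ge2$ and $n\ge r$ there is a family as in Lemma~\ref{lem:probe} with
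\[|A|=2^{rn/2},\qquad m=n^r,\qquad q=r/n,\qquad\beta=(r2^r/n)^{r/2}.\]
\end{lem}

\begin{proof}
Take pairwise anticommuting Hermitian unitaries $\gamma_{a,i}$, for $a\in[r]$ and $i\in[n]$, on $rn/2$ qubits. For $x\in[n]^r$ let $P_x=\mathrm i^{r/2}\gamma_{1,x_1}\cdots\gamma_{r,x_r}$, a Hermitian unitary. If $x$ and $y$ agree in $s(x,y)$ positions, then $P_xP_y=(-1)^{s(x,y)}P_yP_x$. This gives $q=r/n$.

Define matrices $F_j(x,y)=\binom{s(x,y)}j$ for $0\le j\le r$. Let $J$ be the $n\times n$ all-ones matrix. Then $F_j$ is the sum, over $j$-subsets of $[r]$, of the tensor product with $I$ on the subset and $J$ elsewhere. Since $0\preceq J\preceq nI$, we have $0\preceq F_j\preceq rnF_{j+1}$ for $j<r$. Also $F_r=I$. Define $c_0=1$ and, recursively up to $c_r$,
\[c_{2j+1}=-rn|c_{2j}|,\qquad c_{2j+2}=-\sum_{i=1}^{2j+1}\binom{2j+2}ic_i .\]
By induction $|c_{2j}|\le(r2^rn)^j$. The matrix $F=\sum_jc_jF_j$ has entry $1$ whenever $s(x,y)$ is even. Moreover $c_{2j}F_{2j}+c_{2j+1}F_{2j+1}\preceq0$, so $F\preceq c_rI$.

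Given a state $\alpha$, put $a_x=\tr\alpha P_x$, $H=\sum_xa_xP_x$ and $G_{xy}=a_xa_y\operatorname{Re}\tr(\alpha P_xP_y)$. The matrix $G$ is positive semidefinite, has trace $\|a\|^2$, and vanishes where $s(x,y)$ is odd. Therefore
\[\|a\|^4=(\tr\alpha H)^2\le\tr\alpha H^2=\sum_{x,y}G_{xy}=\tr FG\le(r2^rn)^{r/2}\|a\|^2 .\]
Thus $\|a\|^2/n^r\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Take $r=2C$ and $n=\lfloor(\ln d)/C\rfloor$. Then $|A|\le d$, $m\le(\ln d)^{2C}$ and $qk\ge1/2$. For large $d$ we have $n\ge(\ln d)/(2C)$, and so
\[(8qk)^{-1/2}\ge\frac1{\sqrt{32}\,C}\sqrt{\frac{\ln d}k}.\]
On the other hand $\sqrt\beta=O_C((\ln d)^{-C/2})=O_C(k^{-1/2})$, which is smaller by a factor tending to zero with $1/d$. Since $\sqrt{32}<6$, Lemma~\ref{lem:probe} gives the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sq}]
Take $C=2$, $k=\lfloor\ln d/(144\eps^2)\rfloor$ and $d$ large. The state in Theorem~\ref{thm:ext} has distance at least $\eps$. By monogamy \cite{KW}, a $k$-extendible state has squashed entanglement at most $\ln|A|/k$, which is at most $145\eps^2$ here.
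\end{proof}

\section{Proof of Theorem~\ref{thm:low}}

We give one example for each term. In both, every system holds a classical label from $[k]$ and some qubits. The $k$ labels are distinct, and the systems are permuted uniformly at random to make the state invariant.

Every party uses the same measurement. It reads the label and tosses a fair coin. On heads it measures all its qubits in the $X$ basis, and on tails in the $Z$ basis. We will define a payoff on the outcomes, with values in an interval of length at most $2$, whose expectation is at most $0$ on product states. The expected payoff of our state is then a lower bound on $\dist_\Lambda$. The payoff is always $0$ if two labels coincide. Put $m=\binom l2$ and $\lambda=\ln d$.

\subsection*{The square-root term}

\emph{The state.} Let $\ell=\ln(ek/\lambda)\ge1$, $y=\lambda/(12\ell)$, $R=\max\{1,\lfloor y\rfloor\}\ge y/2$, and
\[w=\min\{R/(8k),\ 10^{-6}/m\}.\]
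Let $\mu(G)\propto w^{|G|}$ be the distribution on graphs on $[k]$ of maximum degree at most $R$, where $|G|$ is the number of edges. Before the random permutation the state is
\[\ket\psi=\sum_G\sqrt{\mu(G)}\ \bigotimes_{a\in[k]}\ket{a,N_G(a)} .\]
Here the neighborhood $N_G(a)$ is written as a string of $k$ qubits. Only strings of weight at most $R$ with a $0$ in position $a$ occur. If $R=1$, each system therefore lies in a space of dimension $k^2\le d$. Otherwise the dimension is at most $k(ek/R)^R\le d$, because $k\le\sqrt d$ and
\[R\ln(ek/R)\le y\bigl(\ell+\ln(12\ell)\bigr)\le4y\ell\le\lambda/2 .\]
The measurement is restricted to this subspace. We analyze it on the whole space of $k$ qubits, which can only enlarge the set of product states.

\emph{The payoff.} Let $U$ be the set of $l$ distinct labels observed. Call qubit $b$ of the system labelled $a$ \emph{internal} if $a,b\in U$ and $a\ne b$. For a pair $e=\{a,b\}\subseteq U$, let $X_e$ be the product of the Pauli $X$ operators on its two internal qubits. Let $T\subseteq U$ be the parties that tossed heads. Their outcomes determine the value of
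\[S=\sin\Bigl(m^{-1/2}\sum_{e\subseteq T}X_e\Bigr).\]
The payoff is $S/8$, minus a penalty of $1$ if some party outside $T$ finds an internal qubit in the state $\ket1$.

Put $\theta=m^{-1/2}$. Expanding $\prod_{e\subseteq T}(\cos\theta+\mathrm iX_e\sin\theta)$ shows that $S$ is a real combination of products of an odd number of distinct $X_e$. For $e\subseteq T$ the coefficient of $X_e$ is at least $\sin\theta\cos^m\theta\ge0.4\,\theta$.

\emph{Product states.} Condition on the labels. By convexity we may assume that the internal qubits are in a pure state $\phi=\bigotimes_j\phi_j$. Call a party \emph{excited} if its internal qubits are not all $0$. Let $q_j$ be the probability that party $j$ is excited, and let $s=\sum_jq_j$. The penalty is incurred with probability
\[1-\prod_j(1-q_j/2)\ge1-e^{-s/2}\ge0.39\min\{1,s\}.\]
The vector $S\ket{0\cdots0}$ is supported on strings with at least two excited parties. The component of $\phi$ on such strings has norm at most $(\sum_{i<j}q_iq_j)^{1/2}\le s$. The component of $\phi$ orthogonal to $\ket{0\cdots0}$ has squared norm at most $s$. Hence $\bra\phi S\ket\phi\le\min\{1,3s\}$. Since $3/8<0.39$, the expected payoff is at most $0$.

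\emph{Our state.} Fix $U$. Deleting a set $F$ of edges preserves the degree bound, so $\Pr_\mu[F\subseteq G]\le w^{|F|}$. Write $\psi=\psi_0+\psi_1+\psi_2$ according to whether $G$ has zero, one or more edges inside $U$. Then $\|\psi_1+\psi_2\|^2\le mw$ and $\|\psi_2\|\le mw$. In particular the penalty has probability at most $mw$. Since $\bra{\psi_0}S\ket{\psi_0}=0$,
\[\bra\psi S\ket\psi\ge2\bra{\psi_1}S\ket{\psi_0}-3mw .\]
The operator $X_e$ toggles the edge $e$, so only the terms of $S$ with a single $X_e$ contribute to $\bra{\psi_1}S\ket{\psi_0}$. By Markov's inequality a given vertex has degree $R$ with probability at most $kw/R$. Hence
\begin{align*}
\bra{\psi_1}X_e\ket{\psi_0}&=\sqrt w\,\Pr_\mu[\text{no edge inside $U$, and both ends of $e$ have degree}<R]\\
&\ge\sqrt w\,(1-mw-2kw/R)\ge\sqrt w/2 .
\end{align*}
Each pair lies in $T$ with probability $1/4$, so $\E_T\bra\psi S\ket\psi\ge0.1\sqrt{mw}-3mw$. As $\sqrt{mw}\le10^{-3}$, the expected payoff is at least
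\[\tfrac18\bigl(0.1\sqrt{mw}-3mw\bigr)-mw\ge0.01\sqrt{mw}\gtrsim\min\{1,\sqrt{\delta/\ell}\}.\]

\subsection*{The linear term}

Let $h=\min\{k,1+\lfloor\log_2(d/k)\rfloor\}$. Then $h\ge2$ and $h-1\gtrsim\lambda$. Form $\lfloor k/h\rfloor$ disjoint groups of $h$ labels. Call two labels in one group \emph{linked}, and let every linked pair share an EPR pair. The local dimension is $k2^{h-1}\le d$.

If no two observed labels are linked, the payoff is $0$. Otherwise consider the first linked pair and the two qubits assigned to its EPR pair. The payoff is $-1/4$, plus the product of the two $\pm1$ outcomes if the bases agree. Its expectation is $(\langle X\ot X\rangle+\langle Z\ot Z\rangle-1)/4$. This is at most $0$ on product states and equals $1/4$ on an EPR pair.

Let $N$ count the linked pairs among the $l$ systems. A given pair is linked with probability $\pi\ge(h-1)/(2(k-1))$. Two given pairs are both linked with probability at most $6\pi^2$. Indeed, the conditional probability for the second pair is $(h-2)/(k-2)\le2\pi$ if they overlap, and at most $\pi k(k-1)/((k-2)(k-3))\le6\pi$ if not. Thus
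\[\Pr[N>0]\ge\frac{(\E N)^2}{\E N^2}\ge\frac{m\pi}{1+6m\pi}\gtrsim\min\{1,\delta\}.\]
The better of the two examples proves Theorem~\ref{thm:low}.\qed

\section{Proof of Theorem~\ref{thm:up} and Proposition~\ref{prop:pinsker}}

\subsection*{One system}

Fix $L\ge16$, a full-rank state $\sigma$, and a POVM $\{M_x\}$ with $q(x)=\tr\sigma M_x>0$. Norms and inner products of real functions of $x$ are taken with respect to $q$, and norms of matrices are Schatten norms. Put
\[M(u)=\sum_xu(x)M_x,\qquad\tau_x=\frac{\sqrt\sigma M_x\sqrt\sigma}{q(x)},\qquad(Ku)(x)=\tr\tau_xM(u).\]
Each $\tau_x$ is a state, so $K$ is a Markov operator. The identity $\ip u{Ku'}=\tr\sqrt\sigma M(u)\sqrt\sigma M(u')$ shows that it is self-adjoint and positive semidefinite. Hence $0\preceq K\preceq I$ and $K1=1$. Define
\[N=\min\{L,\ln(1/K)\},\qquad\|u\|_N^2=\ip u{Nu},\]
with $N=L$ on the kernel of $K$. This seminorm vanishes on constants and satisfies $\|u\|_N^2\le L\|u\|_2^2$. Finally, for Hermitian $\zeta$ put
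\[(T\zeta)(x)=\frac{\operatorname{Re}\tr M_x\zeta\sqrt\sigma}{q(x)}=\operatorname{Re}\tr\tau_x\sigma^{-1/2}\zeta .\]
Cauchy--Schwarz gives $|\tr M_x\zeta\sqrt\sigma|^2\le q(x)\tr M_x\zeta^2$, so $\|T\zeta\|_2\le\|\zeta\|_2$. Expressions $t\chi(\ln|t|)$ are read as $0$ at $t=0$.

\begin{lem}\label{lem:one}
Let $\sigma'$ be a state, $D=S(\sigma'\|\sigma)$ its relative entropy, $\xi=\sqrt{\sigma'}-\sqrt\sigma$ and $g=2T\xi$. Then $\|\xi\|_2^2\le D$. Moreover, for every $(8/L)$-Lipschitz function $\chi:\mathbb R\to[0,1]$,
\[\|g\,\chi(\ln|g|)\|_N^2\lesssim D .\]
\end{lem}

\begin{proof}
Assume $D>0$. Write $\sigma=\sum_a\sigma_a\ket a\bra a$ and $\nu_{ab}=\ln(\sigma_a/\sigma_b)$.

\emph{Step 1: a weighted bound on $\xi$.} Let $\sigma'=\sum_i\sigma'_i\ket{e_i}\bra{e_i}$ with all $\sigma_i'>0$. Draw $(i,a)$ with probability $\sigma'_i|\langle a|e_i\rangle|^2$ and put $\Theta=\ln(\sigma'_i/\sigma_a)$. Then $\E\Theta=D$ and $\E e^{-\Theta}\le1$. Also $\|\xi\|_2^2=2-2\E e^{-\Theta/2}\le D$. With $\kappa(s)=\min\{s^2,|s|\}$ we have
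\[\E\kappa(\Theta)\lesssim\E[\Theta+e^{-\Theta}-1]\le D .\]
For real $t$, both $\sigma^{\mathrm it}\sqrt{\sigma'}$ and $\sqrt{\sigma'}\sigma^{\mathrm it}$ are at squared Hilbert--Schmidt distance $\E(2-2\cos t\Theta)$ from $(\sigma')^{1/2+\mathrm it}$. Their difference is the commutator $[\sigma^{\mathrm it},\xi]$. Hence
\[\sum_{a,b}|\xi_{ab}|^2(1-\cos t\nu_{ab})\le4\,\E(1-\cos t\Theta).\]
The integral $\int_0^1(1-\cos ts)\,t^{-2}dt$ is within constant factors of $\kappa(s)$. Integrating, and using $1+|s|\le2+\kappa(s)$, we obtain
\begin{equation}\label{eq:freq}
\sum_{a,b}(1+|\nu_{ab}|)\,|\xi_{ab}|^2\lesssim D .
\end{equation}

\emph{Step 2: decomposition.} Say that a Hermitian matrix has \emph{width} $\omega$ if it is block diagonal for some partition of the basis $\{\ket a\}$ with $|\nu_{ab}|\le\omega$ inside each block. For each power of two $\omega\in[4,L]$, take the entries of $\xi$ with $\omega/4<|\nu_{ab}|\le\omega/2$. For $\omega=4$ take all entries with $|\nu_{ab}|\le2$. Two reals at distance at most $\omega/2$ share a half-open cell of at least one of the grids $\omega\mathbb Z$ and $\omega(\mathbb Z+\frac12)$. Applying this to $\ln\sigma_a$ and $\ln\sigma_b$ splits the chosen entries into two matrices of width $\omega$. The entries left over have $|\nu_{ab}|>L/4$. So \eqref{eq:freq} gives
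\begin{equation}\label{eq:dec}
\xi=\xi_\infty+\sum_s\xi_s,\qquad L\|\xi_\infty\|_2^2+\sum_s\omega_s\|\xi_s\|_2^2\lesssim D .
\end{equation}
Here $\xi_s$ has width $\omega_s$, and each power of two in $[4,L]$ occurs twice among the $\omega_s$.

\emph{Step 3: the seminorm of a sum.} We claim that for any $\zeta_s$ of width $\omega_s$,
\begin{equation}\label{eq:sum}
\Bigl\|\sum_sT\zeta_s\Bigr\|_N^2\lesssim\sum_s\omega_s\|\zeta_s\|_2^2 .
\end{equation}
If $\zeta$ has width $\omega$, then
\[|\ip u{T\zeta}|\le\|\sigma^{1/4}M(u)\sigma^{1/4}\|_2\,\|\sigma^{-1/4}\zeta\sigma^{1/4}\|_2\le\ip u{Ku}^{1/2}e^{\omega/4}\|\zeta\|_2 .\]
For $n=1,2,4,\dots$ let $\Pi_n$ be the spectral projector of $N$ for $[n,2n)$. On its range $K\preceq e^{-n}$. Therefore
\[\sqrt n\,\|\Pi_nT\zeta\|_2\le\sqrt n\min\{1,e^{\omega/4-n/2}\}\|\zeta\|_2\lesssim\min\Bigl\{\sqrt{\tfrac n\omega},\sqrt{\tfrac\omega n}\Bigr\}\sqrt\omega\,\|\zeta\|_2 .\]
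The matrix with entries $\min\{\sqrt{n/\omega_s},\sqrt{\omega_s/n}\}$ has bounded row and column sums, and hence bounded operator norm. This proves \eqref{eq:sum} for the spectrum of $N$ in $[1,L]$. The spectrum in $[0,1)$ contributes at most $(\sum_s\|\zeta_s\|_2)^2\le\sum_s\omega_s\|\zeta_s\|_2^2$.

\emph{Step 4: moving the cutoff through $T$.} Let $\zeta$ have width $\omega\ge4$. We construct $\zeta'$ of width $\omega$, with $\|\zeta'\|_2\le\|\zeta\|_2$, such that for all $u$
\begin{equation}\label{eq:comm}
\bigl|\ip{u\chi(\ln|u|)}{T\zeta}-\ip u{T\zeta'}\bigr|\lesssim\frac\omega L\Bigl(\|u\|_2\|\zeta\|_2+e^{-\omega}\bigl(\|u\|_2^2+\|\zeta\|_2^2\bigr)\Bigr).
\end{equation}
Obtain $\tilde\sigma$ from $\sigma$ by replacing each eigenvalue with the largest one in its block. Then $\sigma\preceq\tilde\sigma\preceq e^\omega\sigma$, and $\tilde\sigma$ commutes with both $\sigma$ and $\zeta$. For integers $a,b$ define
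\[u_a=u\,\mathbf 1\bigl[e^{a\omega}\le|u|<e^{(a+1)\omega}\bigr],\qquad\zeta_b=\zeta\,\mathbf 1\bigl[e^{b\omega}\le|\zeta|\tilde\sigma^{-1/2}<e^{(b+1)\omega}\bigr].\]
These are orthogonal decompositions of $u$ and $\zeta$. Let $\zeta'=\sum_b\chi(b\omega)\zeta_b$.

Replacing $u\chi(\ln|u|)$ by $\sum_a\chi(a\omega)u_a$ changes the left side of \eqref{eq:comm} by at most $(8\omega/L)\|u\|_2\|\zeta\|_2$. What remains is at most
\[\frac{8\omega}L\sum_{a,b}|a-b|\,|\ip{u_a}{T\zeta_b}| .\]
For $|a-b|\le3$ we use $|\ip{u_a}{T\zeta_b}|\le\|u_a\|_2\|\zeta_b\|_2$, and these terms of the sum total $O(\|u\|_2\|\zeta\|_2)$. For $a\ge b+4$ and for $b\ge a+4$ we use, respectively,
\begin{align*}
|\ip{u_a}{T\zeta_b}|&\le\|u_a\|_1\,\|\sigma^{-1/2}\zeta_b\|_\infty\le e^{-(a-b-3/2)\omega}\|u_a\|_2^2,\\
|\ip{u_a}{T\zeta_b}|&\le\|u_a\|_\infty\,\|\zeta_b\sqrt{\tilde\sigma}\|_1\le e^{-(b-a-1)\omega}\|\zeta_b\|_2^2 .
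\end{align*}
These terms total $O(e^{-\omega}(\|u\|_2^2+\|\zeta\|_2^2))$, which proves \eqref{eq:comm}.

\emph{Step 5: conclusion.} Apply Step 4 to each $\xi_s$, and put $R=g\chi(\ln|g|)-2\sum_sT\xi'_s$. Take any $u$ with $\|u\|_2^2=D$. Pointwise $|ug|\cdot\bigl|\ln|g/u|\bigr|\le u^2+g^2$, and $\|g\|_2^2\le4D$. Therefore
\[\ip u{g\chi(\ln|g|)}=\ip{u\chi(\ln|u|)}g+O(D/L).\]
Expand $g=2T\xi$ using \eqref{eq:dec}. The term $\xi_\infty$ contributes $O(D/\sqrt L)$. The error in \eqref{eq:comm} for $\xi_s$ is $O(D\sqrt{\omega_s}/L)$, and these errors also sum to $O(D/\sqrt L)$. Thus $\ip uR\lesssim D/\sqrt L$ for every such $u$, which means $\|R\|_2^2\lesssim D/L$. It follows that $\|R\|_N^2\lesssim D$. Together with \eqref{eq:dec} and \eqref{eq:sum}, this proves the lemma.
\end{proof}

\subsection*{Many systems}

\begin{proof}[Proof of Proposition~\ref{prop:pinsker}]
We may assume $L:=\ln(1/\delta)\ge16$. Restrict each $A_j$ to the support of its marginal $\sigma_j$, and discard outcomes of probability zero. Define $q_j$, $K_j$, $N_j$ and $\tau_{x_j}$ as above for each system. Put $q=\bigotimes_jq_j$, $\mathbf K=\bigotimes_jK_j$ and $\mathbf N=\sum_jN_j$. Let $p=\Lambda(\rho)$ and $f=p/q-1$.

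The chain rule and data processing give $S(p\|q)=\sum_jI(X_j:X_{<j})\le\delta$. Since $(1+t)\ln(1+t)-t\ge\kappa(t)/4$ for $t\ge-1$, we have $\E_q\kappa(f)\le4\delta$.

Let $\chi$ equal $1$ on $(-\infty,-L/4]$ and $0$ on $[-L/8,\infty)$, and be linear in between. Put $\varphi(t)=t\chi(\ln|t|)$ and $F=\varphi(f)$. The function $\varphi$ is $2$-Lipschitz, satisfies $|\varphi|\le e^{-L/8}$, and vanishes outside $[-1/4,1/4]$. The bound on $\E_q\kappa(f)$ gives
\begin{equation}\label{eq:F}
\|f-F\|_1\le4\delta^{3/4},\qquad\|F\|_2^2\le4\delta .
\end{equation}
The main step is to show that
\begin{equation}\label{eq:main}
\ip F{\mathbf NF}\lesssim\delta .
\end{equation}

Fix $j$ and a value $z$ of $X_{-j}$, and let $r=p(z)/q(z)$. If $r=0$ then $F(\cdot,z)=0$. Otherwise let $\sigma'$ be the state of $A_j$ given $z$, and let $D=S(\sigma'\|\sigma_j)$. Since $I(A_j:X_{-j})=\E_{z\sim q}[rD]$, it suffices to prove
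\begin{equation}\label{eq:slice}
\|F(\cdot,z)\|_{N_j}^2\lesssim rD .
\end{equation}
Write $f(\cdot,z)=r(1+h)-1$, where $h(x)=\tr(\sigma'M_x)/q_j(x)-1$. By data processing $\E_{q_j}\kappa(h)\le4D$.

If $r>2$, then $F\ne0$ forces $h\le-3/8$. If $r<1/2$, then $F\ne0$ forces $h\ge1/(4r)$. In either case $F(\cdot,z)$ is nonzero with probability $O(rD)$. The left side of \eqref{eq:slice} is then at most $Le^{-L/4}\cdot O(rD)\lesssim rD$.

Now let $1/2\le r\le2$ and $c=r-1$. In the notation of Lemma~\ref{lem:one} we have $h=g+g'$, where $g'(x)=\tr(M_x\xi^2)/q_j(x)\ge0$ and $\E g'\le D$. Pointwise,
\[|\varphi(c+rh)-\varphi(c+rg)|^2\le4g'\cdot2e^{-L/8}.\]
So this difference has squared seminorm at most $8Le^{-L/8}D\lesssim D$. It remains to treat $\varphi(c+rg)$. We use the estimate
\begin{equation}\label{eq:shift}
\varphi(c+t)=\varphi(c)+t\,\chi\bigl(\ln\max\{|c|,|t|\}\bigr)+O(|t|/L).
\end{equation}
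To verify it, put $b=\max\{|c|,|t|\}$. For almost every $y$ we have $|\varphi'(y)-\chi(\ln b)|\le(8/L)(1+|\ln(|y|/b)|)$. The average of $|\ln(|y|/b)|$ over $y$ between $c$ and $c+t$ is $O(1)$. Indeed, if $|t|\le|c|/2$ then $|y|/b\in[1/2,3/2]$, and otherwise the interval has length at least $b/2$ and lies in $[-2b,2b]$.

Substitute $t=rg$ in \eqref{eq:shift}. The constant $\varphi(c)$ has seminorm zero. The error term has squared seminorm $O(\|g\|_2^2/L)=O(D)$. The middle term has squared seminorm $O(D)$ by Lemma~\ref{lem:one}, applied to the function $s\mapsto\chi(\max\{\ln|c|,s+\ln r\})$. This proves \eqref{eq:slice}, and hence \eqref{eq:main}.

By the minimax theorem, it now suffices to consider one function $v$ of the outcomes with $|v|\le1$, and to bound the amount by which $\E_pv$ exceeds its maximum over separable states. Let $v_0=v-\E_qv$, so that $|v_0|\le2$ and $\|v_0\|_2\le1$. The state
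\[\sum_xq(x)\bigl(1+\tfrac12v_0(x)\bigr)\,\tau_{x_1}\ot\cdots\ot\tau_{x_l}\]
is separable, and on it $v$ has expectation $\E_qv+\frac12\ip{v_0}{\mathbf Kv_0}$. So the excess is at most
\[\ip{v_0}f-\tfrac12\ip{v_0}{\mathbf Kv_0}.\]
Pinsker's inequality gives $\ip{v_0}f=\ip vf\le\sqrt{2\delta}$. Hence the excess is negative unless $\ip{v_0}{\mathbf Kv_0}\le3\sqrt\delta$, which we now assume.

Let $\Pi$ be the spectral projector of $\mathbf N$ for $[0,L/4]$. On its range every $N_j$ is below $L$, so there $\mathbf K=e^{-\mathbf N}\succeq\delta^{1/4}$. Thus $\|\Pi v_0\|_2^2\le3\delta^{1/4}$. By \eqref{eq:main}, $\|(I-\Pi)F\|_2^2\lesssim\delta/L$. Using \eqref{eq:F},
\[\ip{v_0}f\le2\|f-F\|_1+\|\Pi v_0\|_2\|F\|_2+\|(I-\Pi)F\|_2\lesssim\delta^{3/4}+\delta^{5/8}+\sqrt{\delta/L}\lesssim\sqrt{\delta/L}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
We use the conditioning argument of \cite{BH}. We may assume $\delta\le1/2$, which implies $k\ge2l$. Besides $A_1\dots A_l$, take $m=\lfloor k/l\rfloor-1\ge k/(3l)$ further disjoint blocks of $l$ systems. Measure each block with $\Lambda$, obtaining $Z_1,\dots,Z_m$. For $j\le l$, permutation invariance, data processing and the chain rule give
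\[\sum_{t=1}^mI(A_j:X_{-j}|Z_{<t})\le\sum_{t=1}^mI(A_j:Z_t|Z_{<t})=I(A_j:Z_1\dots Z_m)\le\ln d .\]
Hence some $t$ has $\sum_jI(A_j:X_{-j}|Z_{<t})\le3\delta$. Let $\rho_z$ be the state of $A_1\dots A_l$ given $Z_{<t}=z$, and let $\delta_z=\sum_jI(A_j:X_{-j})_{\rho_z}$. Then $\E\delta_z\le3\delta$.

The event $\delta_z>\delta^{1/4}$ has probability at most $3\delta^{3/4}$. Outside it, Proposition~\ref{prop:pinsker} gives $\dist_\Lambda(\rho_z)\lesssim\sqrt{\delta_z/\ln(1/\delta)}$. Convexity of $\dist_\Lambda$ and concavity of the square root finish the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:ns}}

\noindent\emph{Part 1:} Alice's question is a matrix $C\in\{\pm1\}^{M\times Q}$ and her answer is $x\in[M]$. Bob's question is $b\in[Q]$ and his answer is $y\in\{\pm1\}^M$. The payoff is $C_{x,b}y_x$. Let $\gamma(M,k)$ be the expected maximum of $M$ independent averages of $k$ uniform signs.

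For a deterministic strategy $y(b)$ of Bob, the signs $C_{x,b}y_x(b)$ are independent and uniform. So every LHV distribution has payoff at most $\gamma(M,Q)\le\sqrt{2\ln M/Q}$.

Now let there be $k$ Bobs, with questions $b_1,\dots,b_k$. Draw independent uniform $z_1,\dots,z_k\in\{\pm1\}^M$. Alice outputs the first $x$ maximizing $\sum_jz_{j,x}$. Bob $j$ outputs the entrywise product of $z_j$ with column $b_j$ of $C$. No output except Bob $j$'s involves $b_j$, and the Bobs' outputs are jointly uniform for every $C$. The distribution is therefore non-signaling. It is symmetric in the Bobs, so its payoff is $\gamma(M,k)$.

The standard moderate-deviation estimate for binomial tails gives $\gamma(M,k)=(1-o(1))\sqrt{2\ln M/k}$ in the stated limit. Taking $Q=k^2$ proves part 1.

\medskip\noindent\emph{Part 2:} We may ignore parties and pad answers with constants, so it suffices to treat $l^2n\le4k$. Let the questions be $[Q]$, where $Q=Ck$ for a large integer constant $C$. Let the answers be $\{\pm1\}^n$. Let $J$ be a random symmetric $Q\times Q$ matrix with zero diagonal and independent uniform signs above it. Put $m=\binom l2$. The payoff is $0$ if two questions coincide. Otherwise it is $\sgn Y$, where
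\[Y=\frac1{\sqrt{mn}}\sum_{i<j}J_{a_ia_j}\sum_{s=1}^nx_{i,s}x_{j,s}.\]

\emph{Local strategies.} On distinct questions, an i.i.d.\ strategy is a mixture of strategies in which all parties use one function $[Q]\to\{\pm1\}^n$. For $l=2$ we allow two functions, which covers LHV. In either case there are at most $4^{nQ}$ deterministic strategies.

Fix one of them. Conditioned on distinct questions, its payoff is an average of mean-zero functions of $J$ with values in $[-1,1]$. Each sign in $J$ is read by a fraction $\pi\le l^2/Q^2$ of these functions. Finner's inequality \cite{Fin} states that $\E\prod_if_i\le\prod_i\|f_i\|_r$ if each of the underlying independent variables is read by at most $r$ of the $f_i\ge0$. With Hoeffding's lemma, it bounds the moment generating function of the payoff by $e^{\pi s^2/2}$. So the payoff exceeds
\[y=2l\sqrt{n/Q}\]
in absolute value with probability at most $2e^{-2nQ}$. With probability at least $3/4$, no strategy does so.

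\emph{The distribution.} By Hoeffding's inequality and a $1/4$-net, a fixed $k\times k$ principal submatrix of $J$ has norm above $t$ with probability at most $2\cdot9^ke^{-t^2/16}$. There are at most $(eC)^k$ such submatrices. We can therefore fix $J$ so that the bound $y$ holds and all these norms are at most $B\sqrt k$, where $B=\Theta(\sqrt{\ln C})$. Put $\theta=1/(B\sqrt k)$.

Let $U$ be the set of questions put to the $k$ parties. Draw $n$ independent centered Gaussian vectors $(g_{a,s})_{a\in U}$ with covariance $I+\theta J_U$. A party with question $a$ answers $(\sgn g_{a,s})_{s\le n}$. This distribution is permutation invariant. It is non-signaling because a Gaussian marginal depends only on the corresponding submatrix.

\emph{Its payoff.} Now let $U$ consist of $l$ distinct questions, and put $t=\theta\sqrt{mn}\le2/B$. Let $W$ be the density of the Gaussians on $U$ with respect to independent standard Gaussians, and let $\E_0$ denote expectation under the latter. Then
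\[\E_0(W-1)^2=\det(I-\theta^2J_U^2)^{-n/2}-1=t^2+O(t^4).\]
The projection of $W$ onto the orthonormal functions $g_{a,s}g_{b,s}$, for $a<b$, is $Z=\theta\sum_{a<b,\,s}J_{ab}g_{a,s}g_{b,s}$. As $\E_0Z^2=t^2$, we get $\|W-1-Z\|_2=O(t^2)$. The conditional expectation of $Z$ given the signs is $(2/\pi)tY$, where $\pi$ now has its usual meaning. Hence the expected payoff on these questions is
\[\E_0\sgn Y+\tfrac2\pi t\,\E_0|Y|+O(t^2).\]
We have $\E_0Y^2=1$, and Bonami's inequality gives $\E_0Y^4\le81$. So $\E_0|Y|\ge1/9$. The first term, averaged over the questions, is the payoff of uniformly random answers and is at least $-y$. The questions are distinct with probability at least $1/2$.

For large $C$, the payoff therefore exceeds that of every strategy considered above by at least
\[\frac t{30}-2y\ge\Bigl(\Omega\bigl(1/\sqrt{\ln C}\bigr)-4/\sqrt C\Bigr)\,l\sqrt{n/k}.\]
The bracket is positive for a sufficiently large constant $C$.\qed

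\section{Open Problems}

\begin{enumerate}
\item For $(\ln d)^{\omega(1)}\le k\le\sqrt d-1$, Theorem~\ref{thm:low} shows that \eqref{eq:BH1} is optimal up to a factor $O(\sqrt{\ln k})$. What is the exact rate in this range? Theorem~\ref{thm:up} does not apply to one-sided extensions.
\item Does Theorem~\ref{thm:up} hold with the full conclusion of \eqref{eq:BH2}: one mixture of tensor powers for all measurements, and one system left unmeasured?
\item For $l^2\ln d\ll k\ll l^3\ln d$, Theorems~\ref{thm:low} and~\ref{thm:up} can differ by a factor $O(\sqrt{\ln l})$. Which is correct?
\item Our examples were not designed to satisfy PPT constraints. Do such constraints improve the rate under local measurements in high dimension, as they can at fixed dimension \cite{ZB}?
\end{enumerate}

\end{document}
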